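\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xe}{x_{ex}}
\newcommand{\be}{b_{ex}}

\title{A short mean-square proof of Li's precision criterion\\
for LSQR on discrete linear ill-posed problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the data of an ill-posed problem are noisy, the Lanczos vectors of LSQR may not need high precision. Li gave a bound on the roundoff unit under which LSQR with full reorthogonalization is as accurate as in exact arithmetic. His derivation perturbs singular vectors and assumes that LSQR is order optimal. We give a short proof that does neither. As in his theorem, the singular values decay geometrically or by a power law, the discrete Picard model holds, Gaussian white noise dominates the trailing coefficients, and the projected problems are solved exactly. We also start from the same backward error result. We show that the mean square error of the best computed iterate is at most a constant times that of the best exact iterate. The constant depends only on the decay rate, the Picard exponent and the largest multiplicity of a singular value. The singular value gap factor in Li's bound is not needed.

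\medskip\noindent
\textbf{Keywords}\quad low precision $\cdot$ ill-posed problem $\cdot$ LSQR $\cdot$ residual polynomial $\cdot$ semi-convergence
\end{abstract}

\section{Introduction}\label{sec1}

Short floating point formats save time and memory, so it is useful to know when an algorithm can afford them. Inverse problems are natural candidates, because noise already limits the accuracy of their solutions. Low and mixed precision have been studied for Tikhonov-type regularization \cite{NO,DNO} and for LSQR \cite{Li,Dau}.

We consider the discrete linear ill-posed problem
\begin{equation}\label{prob}
 Ax=b,\qquad b=\be+e,\qquad \be=A\xe ,
\end{equation}
where $A\in\R^{m\times n}$, $m\ge n$, and $e$ is Gaussian white noise of relative level $\varepsilon$. All norms are 2-norms. The LSQR iterates $x_k$ \cite{PS} typically approach $\xe$ at first and then drift towards the naive solution $x_{nai}=A^\dagger b$. The quantity of interest is therefore the smallest error along the iteration.

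The main theorem of Li \cite[Theorem 3.2]{Li} concerns the iterates $\hat x_k$ obtained when the Lanczos bidiagonalization with full reorthogonalization (LBFRO) runs with roundoff unit $\uu$ and the projected problems are solved exactly. For the standard model with Picard exponent $\beta$, it states that the best $\hat x_k$ reaches the accuracy of the best $x_k$ if
\begin{equation}\label{licond}
 \uu\ll\varrho\,(m^{-1/2}\varepsilon)^{\frac{2+\beta}{1+\beta}} .
\end{equation}
Here $\varrho\le1$ measures a relative gap between singular values, and $\ll$ absorbs the constant $c$ of the backward error analysis of LBFRO \cite{LTZ}. The only derivation known to us is the original one. It transfers the Picard condition to a perturbed problem through perturbation theorems for singular vectors and singular subspaces. It then treats the perturbed noise as Gaussian and compares two resolution limits. To return to LSQR it assumes order optimality, which \cite[footnote 3]{Li} describes as unproved for discrete problems.

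That argument compares orders of accuracy, and it replaces the noise coefficients by their root mean square. We state the theorem precisely in the same terms. Under Li's model and rounding assumptions, recalled in Section \ref{sec2}, we prove
\[
 c\,\uu\le(m^{-1/2}\varepsilon)^{\frac{2+\beta}{1+\beta}}
 \quad\Longrightarrow\quad
 \EE\min_k\|\hat x_k-\xe\|^2\le C\,\EE\min_k\|x_k-\xe\|^2 ,
\]
where $C$ depends only on $\beta$, the decay rate and the largest multiplicity of the singular values. This covers severely, moderately and mildly ill-posed problems, and the hypothesis is weaker than \eqref{licond}.

The idea is that, for any vector $z$, some LSQR iterate lies within a constant times
\[
 \|\exp(-TA^TA/4)z\|+T\|A^T(b-Az)\|
\]
of $z$, once enough steps have been taken for the parameter $T$. This expression changes little when $A$ and $b$ are perturbed, whatever happens to the singular vectors. Taking for $z$ a truncated SVD (TSVD) solution of the \emph{unperturbed} problem bounds the best computed error from above. The polynomial inequality behind this estimate also bounds the best exact error from below, and the two bounds match.

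The polynomial inequality, Lemma \ref{lem:poly}, is a variant of known results, and we include its proof. Splitting the spectrum at the smallest zero of the residual polynomial is due to Nemirovskii \cite{Nem}, who obtained worst-case rates for bounded noise and perturbed operators; see also \cite{Hanke,EHN}. Interpolation between iterates and the exponential bound on the residual polynomial come from Hucker and Rei{\ss} \cite[Section 4]{HR}, whose work is technically the closest. They prove minimax rates under white noise for interpolated iterates and power decay, and with Stark \cite{HRS} they compare prediction errors with those of gradient flow. Jia \cite{Jia} compares exact LSQR with TSVD through Ritz values. Here we need two further steps: a passage from interpolated to actual iterates, and a lower bound valid for all exact iterates at once.

Section \ref{sec2} fixes the model and recalls the facts that we use. Section \ref{sec3} contains the proof, and Section \ref{sec4} concludes.

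\section{Preliminaries}\label{sec2}

\subsection{The regularization model and LSQR}

Let $A=\sum_{i=1}^n\sigma_iu_iv_i^T$ be an SVD with $\sigma_1\ge\dots\ge\sigma_n>0$. Let $\hat\sigma_1>\dots>\hat\sigma_N$ be the distinct singular values and $l$ their largest multiplicity. The model of \cite{Li}, which follows Hansen \cite{Hansen}, has three parts.
\begin{itemize}
\item[(M1)] \emph{Decay.} Either $\hat\sigma_j=\zeta\rho^{-j}$ with $\rho>1$ (the severe case), or $\hat\sigma_j=\zeta j^{-\alpha}$ with $\alpha>1/2$ (the moderate and mild cases).
\item[(M2)] \emph{Discrete Picard condition.} The projection of $\be$ on the left singular subspace of $\hat\sigma_j$ has norm $\rho_0\hat\sigma_j^{1+\beta}$, where $\beta>0$.
\item[(M3)] \emph{Noise.} We have $e\sim\mathcal N(0,s^2I_m)$ and $\varepsilon:=(\EE\|e\|^2)^{1/2}/\|\be\|<1$. There is a transition point $1\le k^*<N$ with $\rho_0\hat\sigma_{k^*+1}^{1+\beta}\le s<\rho_0\hat\sigma_{k^*}^{1+\beta}$.
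\end{itemize}
The case in which the noise never dominates is excluded in \cite{Li} as well. We write $X\lesssim Y$ if $X\le CY$ with $C$ depending only on $\beta$, $l$, and $\rho$ or $\alpha$.

Put $\tau=\hat\sigma_{k^*}$, $\kappa_i=\sigma_i/\tau$ and $\omega=\rho_0\tau^\beta$. Let $K$ be the number of $i$ with $\sigma_i\ge\tau$, so that $K=k^*$ for simple singular values. Choose the basis of each singular subspace so that the coefficients $\xi_i=v_i^T\xe$ belonging to it are equal and positive. Then
\begin{equation}\label{coef}
 l^{-1/2}\omega\kappa_i^\beta\le\xi_i\le\omega\kappa_i^\beta,\qquad s\le\omega\tau .
\end{equation}
Let $i_0$ be the first index with $\kappa_{i_0}\le2$. We shall compare both the computed and the exact errors with
\[
 \Delta=\Big(\sum_{i\ge i_0}\xi_i^2\Big)^{1/2}.
\]
The decay law is used only in the next lemma.

\begin{lemma}\label{lem:model}
Under (M1)--(M3),
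\[
 \omega^2\sum_{i=1}^n\min\{\kappa_i^2,\kappa_i^{-2}\}\lesssim\Delta^2,\qquad
 \|\xe\|\lesssim\kappa_1^\beta\Delta,\qquad
 \xi_i\lesssim s/\sigma_i\quad(i\ge i_0).
\]
\end{lemma}

\begin{proof}
Let $h=1$ for geometric decay and $h=k^*$ for power decay. The interval $[\tau,2\tau]$ contains $\gtrsim h$ singular values, so $h\omega^2\lesssim\Delta^2$. The first two claims thus follow from
\[
 \sum_i\min\{\kappa_i^2,\kappa_i^{-2}\}\lesssim h,\qquad
 \sum_{i\le K}\kappa_i^{2\beta}\lesssim h\kappa_1^{2\beta}.
\]
For geometric decay these are bounds on geometric series. For power decay they hold because $K\le lk^*$ and $\sum_{j>k^*}(k^*/j)^{2\alpha}\le k^*/(2\alpha-1)$. Finally, $\tau\lesssim\hat\sigma_{k^*+1}$, so $\sigma_i\xi_i\le\rho_0(2\tau)^{1+\beta}\lesssim s$ for $i\ge i_0$.
\end{proof}

Write $M=A^TA$ and $g=A^Tb$. In exact arithmetic, $k$ steps of the Lanczos bidiagonalization give $\beta_1=\|b\|$, a lower bidiagonal $B_k\in\R^{(k+1)\times k}$, and an orthonormal basis $Q_k$ of $\mathrm{span}\{g,Mg,\dots,M^{k-1}g\}$. The LSQR iterates are $x_0=0$ and
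\begin{equation}\label{proj}
 x_k=Q_ky_k,\qquad y_k=\arg\min_y\|B_ky-(\beta_1,0,\dots,0)^T\| .
\end{equation}
They are the conjugate gradient iterates for $Mx=g$. The following textbook facts hold for every matrix and right-hand side, up to and including the step at which the iteration terminates \cite{Hanke,EHN}.
\begin{itemize}
\item[(P1)] We have $x_k=\varphi_k(M)g$ for a polynomial $\varphi_k$. The residual polynomial $r_k(\lambda)=1-\lambda\varphi_k(\lambda)$ has degree $k$. It is orthogonal to all polynomials of lower degree with respect to $\langle p,q\rangle=g^Tp(M)q(M)g$.
\item[(P2)] The zeros of $r_k$ are the eigenvalues of $Q_k^TMQ_k=B_k^TB_k$. They are positive and simple, and those of $r_{k-1}$ strictly interlace them.
\end{itemize}
Put $t_k=\varphi_k(0)=-r_k'(0)$. Then $t_0=0$, and $t_k$ is the sum of the reciprocals of the zeros of $r_k$. By Cauchy's interlacing theorem the smallest zero is at most $\sigma_k(A)^2$, so
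\begin{equation}\label{tk}
 t_k\ge\sigma_k(A)^{-2}\qquad(k\ge1).
\end{equation}

\subsection{Bidiagonalization in finite precision}\label{sec22}

As in \cite{Li}, we assume that the standard model of floating point arithmetic applies, that LBFRO does not break down, and that it keeps both sets of Lanczos vectors orthogonal to within $\mathcal O(\uu)$. We use the following result of Li, Tan and Zhao, which is also the starting point of \cite{Li}; see (2.10)--(2.14) there. It holds for general matrices and involves no regularization theory.

\begin{theorem}[\cite{LTZ}]\label{thm:back}
Under these assumptions, let $K$ steps of LBFRO compute $\beta_1$, $B_K$ and the right Lanczos vectors $\hat Q_K$. There are $E$ and $\delta_b$ such that the exact bidiagonalization of $A+E$ started from $b+\delta_b$ gives the same $\beta_1$ and $B_K$, with right Lanczos vectors $\bar Q_K$, and
\[
 \|E\|\le\eta\|A\|,\qquad\|\delta_b\|\le\eta\|b\|,\qquad\|\hat Q_K-\bar Q_K\|\le\eta .
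\]
Here $\eta=c\,\uu$, and $c$ is a moderately growing function of $K$ and the dimensions.
\end{theorem}

For $k\le K$ let $y_k$ be the exact solution of the projected problem in \eqref{proj} with the computed $\beta_1$ and $B_k$. The computed iterate is $\hat x_k=\hat Q_ky_k$, while $\bar x_k=\bar Q_ky_k$ is the exact LSQR iterate for $(A+E,b+\delta_b)$. Both sequences start from $0$. Since $\|\hat x_k-\bar x_k\|\le\eta\|y_k\|=\eta\|\bar x_k\|$, we have
\begin{equation}\label{hatbar}
 \|\hat x_k-\xe\|\le(1+\eta)\|\bar x_k-\xe\|+\eta\|\xe\| .
\end{equation}

\section{Precision needed for constructing the Krylov subspace}\label{sec3}

The first two lemmas are deterministic. They concern exact LSQR for an arbitrary matrix and right-hand side, and do not use the model.

\begin{lemma}\label{lem:poly}
Let $k\ge1$ and $0<a\le1$. Put $\varphi=(1-a)\varphi_{k-1}+a\varphi_k$, $r(\lambda)=1-\lambda\varphi(\lambda)$, $t=\varphi(0)$ and $x=\varphi(M)g$. There is $\theta>0$ such that
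\begin{equation}\label{low}
 0\le r(\lambda)\le\exp(-t\lambda),\qquad 1/\theta\le\varphi(\lambda)\le t\qquad(0\le\lambda<\theta),
\end{equation}
and, with $\Pi$ the spectral projector of $M$ for $[0,\theta)$,
\begin{equation}\label{high}
 \|(I-\Pi)(x-M^\dagger g)\|\le\theta^{-1}\|\Pi\exp(-tM/2)g\| .
\end{equation}
\end{lemma}

\begin{proof}
The polynomial $r=(1-a)r_{k-1}+ar_k$ has $k$ positive zeros $\theta_j$. For $a=1$ this is (P2). For $a<1$, interlacing shows that $r$ has sign $(-1)^{j-1}$ at the $j$-th smallest zero of $r_k$, and it has sign $(-1)^k$ at $+\infty$. Hence $r(\lambda)=\prod_j(1-\lambda/\theta_j)$ and $t=\sum_j1/\theta_j$. Let $\theta=\min_j\theta_j$. On $[0,\theta)$ every factor lies in $(0,1]$, so
\[
 \max\{0,1-t\lambda\}\le r(\lambda)\le\min\{1-\lambda/\theta,\ \exp(-t\lambda)\},
\]
which gives \eqref{low}.

Write $r(\lambda)=(1-\lambda/\theta)q(\lambda)$. The polynomials $q$ and $r_{k-1}$ have degree $k-1$ and leading coefficients of the same sign. By (P1), $\langle r,q\rangle=(1-a)\langle r_{k-1},q\rangle\ge0$. For $0\le\lambda<\theta$ we have $rq\le r\le\exp(-t\lambda)$. For $\lambda\ge\theta$ we have
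\[
 (\theta r/\lambda)^2=(1-\theta/\lambda)^2q^2\le(\lambda/\theta-1)q^2=-rq .
\]
Let $g_i$ be the coordinates of $g$ in an orthonormal eigenbasis of $M$, with eigenvalues $\lambda_i$. Then
\[
 \theta^2\sum_{\lambda_i\ge\theta}\Big(\frac{r(\lambda_i)g_i}{\lambda_i}\Big)^2
 \le-\sum_{\lambda_i\ge\theta}(rq)(\lambda_i)g_i^2
 \le\sum_{\lambda_i<\theta}(rq)(\lambda_i)g_i^2
 \le\sum_{\lambda_i<\theta}\exp(-t\lambda_i)g_i^2 .
\]
This is \eqref{high}, because $M^\dagger g-x$ has the coordinates $r(\lambda_i)g_i/\lambda_i$ for $\lambda_i>0$.
\end{proof}

\begin{lemma}\label{lem:near}
If $0<T\le t_K$, then every $z\in\R^n$ satisfies
\[
 \min_{0\le k\le K}\|x_k-z\|\le9\|\exp(-TM/4)z\|+12\,T\|g-Mz\| .
\]
\end{lemma}

\begin{proof}
Put $d=g-Mz$. For $x$ as in Lemma \ref{lem:poly},
\[
 x-z=(I-\Pi)(x-M^\dagger g)-\Pi r(M)z+\big[\Pi\varphi(M)+(I-\Pi)M^\dagger\big]d .
\]
By \eqref{low}, $1/\theta\le t$ and the matrix in brackets has norm at most $t$. With \eqref{high} we get
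\[
 \|x-z\|\le t\|\exp(-tM/2)g\|+\|\exp(-tM)z\|+t\|d\|
 \le3\|\exp(-tM/4)z\|+2t\|d\| ,
\]
where the second step uses $g=Mz+d$ and $\mu\exp(-\mu/4)\le2$. In particular,
\[
 \|x-z\|\le R:=3\|\exp(-TM/4)z\|+4T\|d\|\qquad\text{whenever }T\le t\le2T .
\]

Let $k$ be the first index with $t_k\ge T$, so $1\le k\le K$. If $t_k\le2T$, then $\|x_k-z\|\le R$. Otherwise the segment from $x_{k-1}$ to $x_k$ contains points $x'$ and $x''$ with $t=T$ and $t=2T$. On this segment $x$ is an affine function of $t$, so
\[
 x_{k-1}=(1+\nu)x'-\nu x'',\qquad\nu=1-t_{k-1}/T\in(0,1].
\]
Hence $\|x_{k-1}-z\|\le3R$.
\end{proof}

We now apply Lemma \ref{lem:near} to the perturbed problem, with a vector $z$ taken from the unperturbed one.

\begin{lemma}\label{lem:upper}
Assume (M1)--(M3) and the setting of Section \ref{sec22}. If $\eta\le\kappa_1^{-2-\beta}$, then
\[
 \EE\min_{0\le k\le K}\|\hat x_k-\xe\|^2\lesssim\Delta^2 .
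\]
\end{lemma}

\begin{proof}
Let $\bar M=(A+E)^T(A+E)$ and $\bar g=(A+E)^T(b+\delta_b)$. Since $\eta\le1$,
\[
 \|\bar M-M\|\le3\eta\sigma_1^2,\qquad\|\bar g-g\|\le3\eta\sigma_1\|b\| .
\]
For symmetric positive semidefinite $X$ and $Y$,
\[
 \|\exp(-X)-\exp(-Y)\|=\Big\|\int_0^1\exp(-\nu X)(Y-X)\exp(-(1-\nu)Y)\,d\nu\Big\|\le\|X-Y\| .
\]
By Weyl's inequality, $\sigma_K(A+E)\le\tau+\eta\sigma_1\le2\tau$. In view of \eqref{tk}, Lemma \ref{lem:near} applies to $(\bar M,\bar g)$ with $T=1/(4\tau^2)$. Take the TSVD solution $z=\sum_{i\le K}(u_i^Tb/\sigma_i)v_i$, and replace $(\bar M,\bar g)$ by $(M,g)$ using the bounds above. This gives
\begin{equation}\label{four}
\begin{split}
 \min_{0\le k\le K}\|\bar x_k-\xe\|\lesssim{}&\|z-\xe\|+\|\exp(-TM/4)z\|+\tau^{-2}\|g-Mz\|\\
 &+\eta\kappa_1^2\big(\|z\|+\|b\|/\sigma_1\big).
\end{split}
\end{equation}

By \eqref{coef}, $\EE(u_i^Tb)^2=\sigma_i^2\xi_i^2+s^2\le\omega^2\tau^2(\kappa_i^{2+2\beta}+1)$. Therefore
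\begin{align*}
 \EE\|z-\xe\|^2&=\sum_{i\le K}\frac{s^2}{\sigma_i^2}+\sum_{i>K}\xi_i^2
   \le\omega^2\sum_{i\le K}\kappa_i^{-2}+\Delta^2,\\
 \EE\|\exp(-TM/4)z\|^2&\le2\omega^2\sum_{i\le K}\kappa_i^{2\beta}\exp(-\kappa_i^2/8)
   \lesssim\omega^2\sum_{i\le K}\kappa_i^{-2},\\
 \tau^{-4}\,\EE\|g-Mz\|^2&=\tau^{-4}\sum_{i>K}\sigma_i^2\,\EE(u_i^Tb)^2
   \le2\omega^2\sum_{i>K}\kappa_i^2 .
\end{align*}
All three are $\lesssim\Delta^2$ by Lemma \ref{lem:model}. Moreover, $\EE\|z\|^2\lesssim\|\xe\|^2+\Delta^2$ and $\EE\|b\|^2=(1+\varepsilon^2)\|\be\|^2\le2\sigma_1^2\|\xe\|^2$. As $\|\xe\|\lesssim\kappa_1^\beta\Delta$, the last term of \eqref{four} has mean square $\lesssim(\eta\kappa_1^{2+\beta}\Delta)^2\le\Delta^2$. Likewise $\eta\|\xe\|\lesssim\Delta$, and \eqref{hatbar} completes the proof.
\end{proof}

It remains to show that exact LSQR does no better, even when the iteration is chosen with knowledge of $\xe$. The reason is that below $\theta$ an iterate cannot recover coefficients that the noise opposes, while above $\theta$ it reproduces the noise.

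\begin{lemma}\label{lem:lower}
Under (M1)--(M3), the exact LSQR iterates for \eqref{prob} satisfy
\[
 \EE\min_{k\ge0}\|x_k-\xe\|^2\gtrsim\Delta^2 .
\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:model} there is a constant $\gamma\in(0,1]$, $\gamma\gtrsim1$, with $\gamma\xi_i\le s/\sigma_i$ for $i\ge i_0$. Call $i$ \emph{adverse} if $u_i^Te\le-s$. These events are independent, and each has probability greater than $1/8$. For an index set $S$ put
\[
 D(S)=\Big(\sum_{i\in S}\xi_i^2\Big)^{1/2},\qquad W(S)=D(\{i\in S:\ i\text{ is adverse}\}).
\]
Since $W(S)^2\le D(S)^2$ and $\EE W(S)^2\ge D(S)^2/8$, we have $W(S)\ge D(S)/4$ with probability at least $1/16$.

Let $J$ be the smallest index with $D(\{i>J\})\le\gamma\Delta/10$. Then $i_0\le J\le n$, and the sets $S_1=\{J,\dots,n\}$ and $S_2=\{i_0,\dots,J\}$ satisfy $D(S_1)>\gamma\Delta/10$ and $D(S_2)\ge9\Delta/10$. By independence, with probability at least $2^{-11}$ the index $J$ is adverse and $W\ge D/4$ holds for both $S_1\setminus\{J\}$ and $S_2\setminus\{J\}$. On this event
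\[
 W(S_1)\ge\gamma\Delta/40,\qquad W(S_2)\ge\Delta/5 .
\]
It suffices to show that every iterate then has error at least $\gamma^2\Delta/40$. This is clear for $x_0=0$. For $k\ge1$ apply Lemma \ref{lem:poly} with $a=1$.

\textbf{Case 1:} $\sigma_J^2<\theta$. For $i\in S_1$, \eqref{low} shows that
\[
 v_i^T(x_k-\xe)=r(\sigma_i^2)(-\xi_i)+\big(1-r(\sigma_i^2)\big)\frac{u_i^Te}{\sigma_i}
\]
is a convex combination of $-\xi_i$ and $u_i^Te/\sigma_i$. If $i$ is adverse, both numbers are at most $-\gamma\xi_i$. Hence $\|x_k-\xe\|\ge\gamma W(S_1)\ge\gamma^2\Delta/40$.

\textbf{Case 2:} $\sigma_J^2\ge\theta$. By \eqref{high} and the bound $\varphi\ge1/\theta$ in \eqref{low},
\[
 \|(I-\Pi)(x_k-x_{nai})\|\le\theta^{-1}\|\Pi g\|\le\|\Pi x_k\|\le\|x_k-\xe\|+\|\Pi\xe\| .
\]
Here $\|\Pi\xe\|\le\gamma\Delta/10$ by the choice of $J$. Since $v_i^T(x_{nai}-\xe)=u_i^Te/\sigma_i$, we obtain
\[
 \gamma\Delta/5\le\gamma W(S_2)\le\|(I-\Pi)(x_{nai}-\xe)\|\le2\|x_k-\xe\|+\gamma\Delta/10 .
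\]
Hence $\|x_k-\xe\|\ge\gamma\Delta/20\ge\gamma^2\Delta/40$.
\end{proof}

Combining the two bounds gives the main result.

\begin{theorem}\label{thm:main}
Let \eqref{prob} satisfy (M1)--(M3). Suppose that $K$ steps of LBFRO are run with roundoff unit $\uu$ under the assumptions of Section \ref{sec22}, and that the projected problems are solved exactly. Let $c$ be the constant of Theorem \ref{thm:back}. If
\begin{equation}\label{cond}
 c\,\uu\le(m^{-1/2}\varepsilon)^{\frac{2+\beta}{1+\beta}},
\end{equation}
then
\begin{equation}\label{main}
 \EE\min_{0\le k\le K}\|\hat x_k-\xe\|^2\le C\,\EE\min_{k\ge0}\|x_k-\xe\|^2 ,
\end{equation}
where $C$ depends only on $\beta$, $l$, and $\rho$ or $\alpha$.
\end{theorem}

\begin{proof}
By (M2) and (M3),
\[
 m^{-1/2}\varepsilon=\frac{s}{\|\be\|}\le\frac{\rho_0\tau^{1+\beta}}{\rho_0\sigma_1^{1+\beta}}=\kappa_1^{-1-\beta}.
\]
Thus \eqref{cond} gives $\eta\le\kappa_1^{-2-\beta}$, and Lemmas \ref{lem:upper} and \ref{lem:lower} apply.
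\end{proof}

Since $\varrho\le1$, condition \eqref{cond} covers the whole range \eqref{licond}. Both minima in \eqref{main} lie inside the expectation, so the best iterate is selected separately for each noise vector. Further computed steps can only decrease the left-hand side. The constant $C$ does not depend on $m$, $n$, $k^*$, $\varepsilon$ or $\uu$. The theorem compares orders of accuracy, as the argument in \cite{Li} does, and we do not claim that $C$ is close to $1$.

\begin{remark}
The proof uses Theorem \ref{thm:back} only up to the first step $k\le K$ at which $t_k=\mathrm{trace}\,(B_k^TB_k)^{-1}$ reaches $1/(4\tau^2)$. The accurate iterate is $\hat x_k$ or $\hat x_{k-1}$, and $c$ need only be valid up to that step. Also, \eqref{hatbar} and \eqref{four} hold for each noise vector. If the assumptions of Section \ref{sec22} hold only on some event, then \eqref{main} remains true with the indicator of that event inside the left-hand expectation.
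\end{remark}

\section{Conclusion}\label{sec4}

For the model (M1)--(M3), with the projected problems solved exactly, Li's bound on the roundoff unit ensures that LSQR with full reorthogonalization attains the best mean square error of exact LSQR up to a constant factor. Beyond the known backward error result, the proof rests on one inequality for residual polynomials. Rounding errors enter only through their norms. For this reason the proof needs no singular vector perturbation theory, no gap condition and no Picard condition for the perturbed problem, and it does not assume that LSQR is order optimal.

\begin{thebibliography}{99}

\bibitem{Dau} I. Dau\v{z}ickait\.{e}, M. A. Freitag, S. G\"urol, A. S. Lawless, A. Ramage, J. A. Scott, J. M. Tabeart: Revisiting the role of reorthogonalisation in LSQR. arXiv:2611.30626 (2026)

\bibitem{DNO} C. Drum, J. G. Nagy, L. Onisk: Projected iterated Tikhonov regularization in low precision. arXiv:2512.00669 (2025)

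\bibitem{EHN} H. W. Engl, M. Hanke, A. Neubauer: Regularization of Inverse Problems. Kluwer, Dordrecht (1996)

\bibitem{Hanke} M. Hanke: Conjugate Gradient Type Methods for Ill-Posed Problems. Longman, Harlow (1995)

\bibitem{Hansen} P. C. Hansen: Rank-Deficient and Discrete Ill-Posed Problems. SIAM, Philadelphia (1998)

\bibitem{HR} L. Hucker, M. Rei{\ss}: Early stopping for conjugate gradients in statistical inverse problems. arXiv:2406.15001 (2024)

\bibitem{HRS} L. Hucker, M. Rei{\ss}, T. Stark: Comparing regularisation paths of (conjugate) gradient estimators in ridge regression. arXiv:2503.05542 (2025)

\bibitem{Jia} Z. Jia: The regularization theory of the Krylov iterative solvers LSQR and CGLS for linear discrete ill-posed problems, part I: the simple singular value case. arXiv:1701.05708 (2017)

\bibitem{Li} H. Li: Double precision is not necessary for LSQR for solving discrete linear ill-posed problems. arXiv:2210.11025 (2022)

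\bibitem{LTZ} H. Li, G. Tan, T. Zhao: Backward error analysis of the Lanczos bidiagonalization with reorthogonalization. arXiv:2210.10297 (2022)

\bibitem{NO} J. G. Nagy, L. Onisk: Mixed precision iterative refinement for linear inverse problems. arXiv:2409.08335 (2024)

\bibitem{Nem} A. S. Nemirovskii: Regularizing properties of the conjugate gradient method for ill-posed problems. Zh. Vychisl. Mat. Mat. Fiz. 26(3), 332--347 (1986). English translation: USSR Comput. Math. Math. Phys. 26(2), 7--16 (1986)

\bibitem{PS} C. C. Paige, M. A. Saunders: LSQR: An algorithm for sparse linear equations and sparse least squares. ACM Trans. Math. Software 8, 43--71 (1982)

\end{thebibliography}

\end{document}
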